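# An Exchange Argument for Base Station Association with Equal Loads or Collocated Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Kumar and Sundaresan showed that their association and power control algorithm for multichannel cellular networks reaches a Nash equilibrium in three cases: equal SINR targets, collocated mobiles, and collocated base stations. They used a different potential function in each case. We prove all three cases together by exchanging the arrival order of two mobiles. The proof covers every initial association, feasible or not. It yields the ordinal potential property for every deviation except one between two infinite costs, where the property can fail. We also give a network, outside the three cases, on which the algorithm cycles.

## I. Introduction

A mobile in a cellular network must choose a base station (BS) and a transmit power, and its choices change the interference seen by other mobiles. A basic question is whether such choices settle down when each mobile makes them for itself. For single channel networks this was answered by Yates [2] and Hanly [3].

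Singh, Kumar & Sundaresan [1] studied the uplink of a network in which every BS has its own channel. They introduced a best response algorithm, called MAPC. Their main result [1, Proposition 3.2] gives an ordinal potential, and hence convergence, when the mobiles offer equal loads, when the mobiles are collocated, or when the BSs are collocated. For each case they transform the costs, write down a potential, and state an identity for its change under a deviation.

We replace these three calculations by one observation. Let the mobiles arrive one at a time, and give each a suitably scaled score on arrival. *When two consecutive mobiles exchange places, one gains exactly what the other loses.* The total score is therefore independent of the order, and placing the deviating mobile last shows that the total is a potential. We never evaluate the total. Summing over arrivals is a known way to read the potential of Rosenthal [4], and Section II records this and our other debts.

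Section II also fixes the terminology. Section III gives the model and the proof, followed by examples showing that the restrictions in the statement are needed. It ends with short proofs of two Pareto efficiency results of [1]. Section IV concludes.

## II. Game Preliminaries

Let $\mathcal M=\{1,\dots,M\}$ be a set of players, each choosing an action from $\mathcal N=\{1,\dots,N\}$. Player $i$ pays $c_i(\mathbf a)$ under the profile $\mathbf a=(a_1,\dots,a_M)$. We write $(j,\mathbf a_{-i})$ for the profile in which $a_i$ is replaced by $j$.

**Definition 2.1.** A profile is a *Nash equilibrium* (NE) if no player can lower its cost by changing its own action. A game has the *finite improvement path* (FIP) property if every sequence of such cost-lowering changes is finite.

**Definition 2.2** (Monderer & Shapley [6]). For a game with real costs, a real function $V$ on profiles is an *ordinal potential* if, for all $i$, $j$ and $\mathbf a$,

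$$c_i(j,\mathbf a_{-i})<c_i(\mathbf a)\iff V(j,\mathbf a_{-i})<V(\mathbf a).\tag{1}$$

The forward implication already gives FIP, since no profile can then be revisited.

The shortest earlier route to the result of [1] that we know joins two separate arguments. For equal loads one uses a logarithmic or product form of Rosenthal's potential, as in Gairing et al. [7] and Mavronicolas et al. [8]. For unequal loads one uses a quadratic potential, as in Fotakis et al. [9]. The second argument can be replaced by a lexicographic comparison of sorted costs (Fotakis et al. [10], Even-Dar et al. [11]), but that gives only the forward implication in (1).

Inserting the players one at a time, with the deviator last, appears in Fabrikant et al. [5]. Harks et al. [12] use it for weighted and unweighted players, and obtain independence of the order by computing a closed form. The two-player symmetry that we check instead is a form of the four-cycle condition of [6], and of the balanced contributions property in Hart & Mas-Colell [13]. The potentials themselves are thus known. Our simplification is that one exchange makes their closed forms, their difference identities and a separate convergence argument for overloaded BSs unnecessary. None of the cited results is used in our proofs.

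## III. Discrete Mobiles

### A. System Model

The players are the mobiles and the actions are the BSs, which use disjoint channels. Mobile $i$ has power gain $h_{ij}>0$ to BS $j$ and a target signal to interference plus noise ratio (SINR) $\gamma_i>0$. The noise power is $\sigma^2>0$. The *load* of mobile $i$ is $\beta_i=\gamma_i/(1+\gamma_i)$, and the *headroom* of BS $j$ is

$$r_j(\mathbf a)=1-\sum_{l:\,a_l=j}\beta_l .$$

The cost of a mobile is the least power it can use when all targets at its BS are met:

$$c_i(\mathbf a)=\begin{cases}\dfrac{\sigma^2\beta_i}{h_{ia_i}\,r_{a_i}(\mathbf a)}&\text{if } r_{a_i}(\mathbf a)>0,\\[2mm] \infty&\text{otherwise.}\end{cases}\tag{2}$$

To see this, let $P$ be the total power received at BS $j$. The targets there read $h_{ij}p_i\ge\beta_i(P+\sigma^2)$. Adding them gives $(P+\sigma^2)r_j\ge\sigma^2$. Hence $r_j>0$ and $p_i\ge c_i(\mathbf a)$ are necessary, and for $r_j>0$ the powers (2) meet every target with equality.

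A profile is *feasible* if all its costs are finite.

### B. The Algorithm

Under MAPC [1] the mobiles take turns in the cyclic order $1,\dots,M$. On its turn a mobile stays if its BS minimizes its cost, and otherwise moves to a BS that does. The powers are then reset according to (2).

### C. A Congestion Game Formulation

**Proposition 3.1.** *Assume one of the following.*

1. *Equal loads: $\beta_i=\beta$ for all $i$.*
2. *Collocated mobiles: $h_{ij}=h_j$ for all $i,j$.*
3. *Collocated BSs: $h_{ij}=h_i$ for all $i,j$.*

*Then there is a real function $V$ on all profiles that satisfies (1) whenever the two costs in (1) are not both infinite. Consequently the game has the FIP property, and MAPC reaches a NE in finitely many steps from every initial profile.*

*Proof.* Scaling all the gains of one mobile by a constant leaves its preferences unchanged. So Case 3 is Case 2 with $h_j=1$.

By (2), a mobile seeks a large product of gain $h$ and headroom $r$. Give it the *score*

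$$\phi(h,r)=\begin{cases}\log h+\log r&\text{in Case 1},\\ hr&\text{in Case 2}.\end{cases}$$

For $r\le0$, read $\log r$ as a constant $-K$. Only finitely many pairs $(h,r)$ occur, so we can take $K$ large enough that those with $r\le0$ score below those with $r>0$. In both cases, a deviation then lowers the mobile's cost if and only if it raises its score, unless both costs are infinite.

Given $\mathbf a$, let the mobiles join their BSs one at a time. Let $\rho_i$ be the headroom of BS $a_i$ just after mobile $i$ joins, and put

$$V(\mathbf a)=-\sum_{i\in\mathcal M}\beta_i\,\phi(h_{ia_i},\rho_i).$$

This sum does not depend on the order of arrival. It suffices to exchange two consecutive mobiles $i$ and $l$. Only their two terms can change, and only if they join the same BS $j$. Let $r$ be its headroom after both have joined. By going before $l$ rather than after it, mobile $i$ raises its term by

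$$\beta_i\big[\phi(h_{ij},r+\beta_l)-\phi(h_{ij},r)\big]=\begin{cases}\beta\,[\log(r+\beta)-\log r]&\text{in Case 1},\\ h_j\,\beta_i\beta_l&\text{in Case 2}.\end{cases}$$

The right side is symmetric in $i$ and $l$. So the term of $l$ falls by the same amount, and the sum is unchanged.

Now let the deviating mobile $i$ arrive last. The other terms do not depend on $a_i$, and its own term is $\beta_i$ times its score in the full profile. This proves (1).

Every cost-lowering move ends at a finite cost and therefore lowers $V$, which gives FIP. Hence MAPC makes finitely many moves, and a round without a move certifies a NE. ∎

**Remark 3.1.** On feasible profiles, $V$ is an increasing function of the potential $V_1$, $V_2$ or $V_3$ of [1], according to the case. The first step of the proof also covers all gains of the form $h_{ij}=g_ih_j$.

The statement in [1] does not mention deviations between two infinite costs. Its definition of an ordinal potential assumes real costs, and when all costs are finite Proposition 3.1 has no exception. If two infinite costs are instead treated as a tie in (1), the unqualified statement is false in each of the three cases, as the next example shows.

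**Example 3.1.** Write $\to$ for a move that lowers the mover's cost, and $\sim$ for a move between two infinite costs. If (1) held without exception, $V$ would fall along $\to$ and stay constant along $\sim$. Take three BSs.

For Cases 2 and 3, let all gains be $1$ and let the loads be $0.6,\,0.6,\,0.6,\,0.1$. Then

$$(1,2,1,2)\sim(1,2,2,2)\to(1,2,2,1)\sim(1,2,1,1)\to(1,2,1,2).$$

For Case 1, take three mobiles of load $0.6$, with $h_{12}>h_{13}$ and $h_{23}>h_{22}$. Then

$$(3,1,1)\to(2,1,1)\sim(2,2,1)\sim(1,2,1)\to(1,3,1)\sim(3,3,1)\sim(3,1,1).$$

Each cycle rules out such a $V$, although both networks have feasible profiles.

We turn to general loads and gains. It is conjectured in [1, Conjecture 3.1] that best responses never cycle. Weighted games with other separable costs are known to be less well behaved (Milchtaich [14]). The following example shows that cycles occur for the costs (2) as well, so the hypotheses of Proposition 3.1 cannot simply be dropped.

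**Example 3.2.** Take four BSs and nine mobiles, and measure loads and headrooms in hundredths. Every mobile starts at a *home* BS, to which its gain is $1$. Mobiles $6,7,8,9$ have homes $1,2,3,4$ and loads $89,29,48,88$. Mobiles $1,\dots,5$ also have an *away* BS, as listed below. All remaining gains are $0.001$.

| Mobile | Load | Home | Away | Away gain |
|---|---|---|---|---|
| 1 | 3 | 2 | 1 | 9.7 |
| 2 | 2 | 4 | 1 | 1.1 |
| 3 | 39 | 2 | 3 | 2.48 |
| 4 | 5 | 1 | 3 | 0.126 |
| 5 | 9 | 4 | 2 | 0.049 |

The initial headrooms are $(6,29,52,1)$. Each mobile maximizes the product $hr$, and two rounds of MAPC run as follows.

| Mobile | Move | $hr$ before | $hr$ after | New headrooms |
|---|---|---|---|---|
| 1 | 2 → 1 | 29 | 29.1 | (3, 32, 52, 1) |
| 2 | 4 → 1 | 1 | 1.1 | (1, 32, 52, 3) |
| 3 | 2 → 3 | 32 | 32.24 | (1, 71, 13, 3) |
| 4 | 1 → 3 | 1 | 1.008 | (6, 71, 8, 3) |
| 5 | 4 → 2 | 3 | 3.038 | (6, 62, 8, 12) |
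| 1 | 1 → 2 | 58.2 | 59 | (9, 59, 8, 12) |
| 2 | 1 → 4 | 9.9 | 10 | (11, 59, 8, 10) |
| 3 | 3 → 2 | 19.84 | 20 | (11, 20, 47, 10) |
| 4 | 3 → 1 | 5.922 | 6 | (6, 20, 52, 10) |
| 5 | 2 → 4 | 0.98 | 1 | (6, 29, 52, 1) |

A BS with gain $0.001$ offers $hr\le0.1$. Hence mobiles $6,\dots,9$ never move, and each listed move is the unique best response. All mobiles are now home again, so MAPC cycles forever through feasible profiles.

### D. Pareto Efficiency

A profile $\mathbf b$ *dominates* $\mathbf a$ if no mobile pays more under $\mathbf b$ and some mobile pays less. A profile is *Pareto efficient* if no profile dominates it. Two results of [1] on the limits of the dynamics can be proved by counting.

*1) Collocated Mobiles with Equal Loads.* In the variant MAPC\* of [1], a mobile minimizes its cost first and, among ties, the load of its BS, its own load included. The next result is [1, Proposition 3.4]. We count the mobiles that pay the most, in place of the case analysis of load transfers given there.

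**Proposition 3.2.** *Suppose that $\beta_i=\beta$ and $h_{ij}=h_j$ for all $i,j$, and that a feasible profile exists. Then MAPC\* stops after finitely many moves, and its steady states are exactly the Pareto efficient NEs.*

*Proof.* Let $n_j(\mathbf a)$ be the number of mobiles at BS $j$. The BSs can hold $M$ mobiles in total, so every mobile always has a choice of finite cost. By Proposition 3.1, each move either lowers $V$, or preserves $V$ and lowers $\sum_j n_j^2$. So the algorithm stops. Its steady states are NEs, and all NEs are feasible.

Let $\mathbf a$ be a steady state with largest cost $\bar c$, and suppose that $\mathbf b$ dominates it. Let $q_j\ge0$ be the largest number of mobiles that BS $j$ can hold at a cost below $\bar c$. Under either profile $n_j\le q_j+1$. Let $A$ and $B$ be the sets of BSs attaining this bound under $\mathbf a$ and $\mathbf b$, respectively. These are the BSs whose mobiles pay $\bar c$. We have three facts.

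- Since $\mathbf a$ is a NE, $n_j(\mathbf a)\ge q_j$ for all $j$. Hence $|A|=M-\sum_jq_j\le|B|$.
- For $j\in A\setminus B$ and $k\in B\setminus A$, a mobile can move from $j$ to $k$ under $\mathbf a$ at unchanged cost. Steadiness gives $q_j\le q_k$.
- No more mobiles pay $\bar c$ under $\mathbf b$ than under $\mathbf a$. Hence $\sum_{k\in B\setminus A}(q_k+1)\le\sum_{j\in A\setminus B}(q_j+1)$.

Together they force $|A|=|B|$, and $q_j=q_k$ for all such $j,k$. The first equality gives $n_j(\mathbf b)=q_j$ outside $B$. The second gives $h_j=h_k$, since the same occupancy costs $\bar c$ at both BSs. The two profiles thus have the same occupancies up to a permutation of BSs of equal gain. Their total costs are equal, which contradicts domination.

Conversely, let $\mathbf a$ be a NE that is not steady. Then some BSs $j,k$ satisfy $n_k+1<n_j$ and

$$u:=h_j(1-n_j\beta)=h_k\big(1-(n_k+1)\beta\big)>0,$$

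so $h_j>h_k$. Send $n_k+1$ mobiles from $j$ to $k$, and send the $n_k$ former occupants of $k$ to $j$. The mobiles now at $k$ still have $hr=u$. Those now at $j$ have $hr=u+h_j\beta$, which exceeds their earlier value $u$ or $u+h_k\beta$. Hence $\mathbf a$ is dominated. ∎

*2) Collocated BSs.* One identity replaces the induction behind [1, Lemma 3.1 and Proposition 3.5]. That induction uses finiteness of the costs, which we state as a hypothesis.

**Proposition 3.3.** *If $h_{ij}=h_i$ for all $i,j$, then every feasible NE is Pareto efficient.*

*Proof.* Write $L_j=1-r_j$ for the load of BS $j$. In any profile, $\sum_i\beta_i/L_{a_i}$ is the number of occupied BSs. Passing from a feasible profile to one that dominates it lowers no term of this sum and raises at least one. So a dominated feasible NE has an empty BS. But at a NE with an empty BS every mobile is alone, and already pays its least possible cost. ∎

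## IV. Conclusion

For equal loads, collocated mobiles or collocated BSs, convergence of MAPC follows from one symmetry between two arriving mobiles. For general loads and gains MAPC can cycle. Example 3.2 refutes the convergence part of the conjecture in [1], but it does not decide whether the general game always has a pure NE.
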